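# Optimal tests for stochastic block models at every density, and the exact power of linear spectral statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an Erdős–Rényi graph with $n$ nodes and edge probability $p$ can be distinguished from a symmetric two block model below the Kesten–Stigum threshold. We show that two explicit $n\times n$ determinants give the log-likelihood ratio up to an error of order $n^{-1/2}$, uniformly over $1/n\le p\le 1-1/n$. The resulting test runs in matrix multiplication time, and its power is within $O(n^{-1/2})$ of the Neyman–Pearson bound at every level. This answers a question of Banerjee and Ma, who proposed a test based on linear spectral statistics for the range $n^2p^3\to\infty$. We also find the exact asymptotic power of the best linear spectral statistic of bounded or slowly growing polynomial degree. This power drops each time the average degree falls through one of the scales $n^{1/2},n^{1/3},n^{1/4},\dots$. In particular, for $p\le1/2$ such statistics are optimal if and only if $np^2\to\infty$, which corrects the range stated by Banerjee and Ma.

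## 1 Introduction

The stochastic block model [13] is the standard probabilistic description of a network with communities. Before estimating communities, one would like to know whether there are any. When the signal is weak, no procedure can decide this with vanishing error, and the goal becomes to attain the best possible power at a reasonable computational cost.

Give the nodes $1,\dots,n$ independent uniform labels $s_i\in\{\pm1\}$. Given the labels, join each pair $i\ne j$ independently with probability
$$p+t\,s_is_j\sqrt{p(1-p)/n}.$$
Let $\mathbb P_t$ be the law of the adjacency matrix $A$, so that $\mathbb P_0$ is the Erdős–Rényi law. We consider
$$H_0:A\sim\mathbb P_0\qquad\text{vs.}\qquad H_1:A\sim\mathbb P_t,\tag{1.1}$$
and write $L_n(t)=\mathrm d\mathbb P_t/\mathrm d\mathbb P_0$.

The two hypotheses are contiguous when $|t|<1$ and asymptotically singular when $|t|>1$. This is due to Mossel, Neeman and Sly [19] for bounded average degree and to Banerjee [4] for growing degree. In the latter case, for $0<|t|<1$, the largest asymptotic power at level $\alpha$ is
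$$\Phi(-z_\alpha+\sigma(t)),\qquad \sigma(t)^2=\sum_{k\ge3}\frac{t^{2k}}{2k},\tag{1.2}$$
where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

The likelihood ratio is a sum of $2^n$ terms. Banerjee and Ma [5] proposed to replace it by a linear spectral statistic (LSS) of the centered adjacency matrix, computable in time $O(n^3\log n)$. Their main theorem [5, Theorem 3.5] states that this test attains (1.2) when $n^2p^3\to\infty$. Under the weaker condition $np\to\infty$ they obtain a smaller power, in which only odd $k$ contribute to (1.2). They ask whether the full power is attainable in polynomial time for $n^{-1}\ll p\le Cn^{-2/3}$. This suggests two questions.

- Is there one explicit statistic that matches the likelihood ratio at every density, with a finite sample guarantee?
- How much power can linear spectral statistics attain at each density?

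### 1.1 Main contributions

1. We give a determinant formula for $\log L_n(t)$ with error $O_P(n^{-1/2})$ (Theorem 3.1). It holds simultaneously for all $t$ in a compact subset of $(-1,1)$. The constant does not depend on $p$, so bounded, growing and linear degrees are covered at once.

2. The corresponding test loses at most $Cn^{-1/2}$ in power against the likelihood ratio test, uniformly in the level and the density (Theorem 3.2). For growing degrees it attains (1.2) with an explicit critical value and without knowledge of $p$.

3. We determine the best asymptotic power of polynomial LSSs whenever $np\to\infty$ (Theorem 4.2). The information in cycles of length $2j$ is lost when $np\ll n^{1/j}$ and retained when $np\gg n^{1/j}$. Consequently the conclusion of [5, Theorem 3.5(i)] fails for $n^{-2/3}\ll p\le Cn^{-1/2}$. At the other end, the odd statistic of [5] is already the best one in this class when $np=n^{o(1)}$.

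### 1.2 Related works

For fixed average degree, Mossel, Sly and Sohn [20] show that short cycle counts give asymptotically most powerful tests in nearly linear time, for a wide class of block models. For growing degree, cycle sums can be approximated by color coding [2], as in Hopkins and Steurer [14]. Together with the expansion in [4], this is a natural route to a randomized polynomial time test with an unspecified $o(1)$ loss. What Theorems 3.1 and 3.2 add is a closed form, a rate, and uniformity in the density.

The likelihood ratio is a spin glass partition function, and its description through cycles goes back to Aizenman, Lebowitz and Ruelle [1]. For the Gaussian Sherrington–Kirkpatrick model at high temperature, Bencs et al. [6] approximate the partition function in quasipolynomial time. Harbuzova et al. [12] and Schmidhuber and Zlokapa [22] reach inverse polynomial accuracy in polynomial time. These algorithms allow higher accuracy than our formula, but they concern a different disorder and proceed by evaluating truncated expansions. Our Lemmas A.2 and A.3 are similar in spirit to the truncations in [1, 12].

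Our determinant is the reciprocal of a weighted Ihara zeta function, written through the Bethe Hessian; see Watanabe and Fukumizu [24] and Saade, Krzakala and Zdeborová [21]. Mori and Tanaka [18] proposed the square root of this zeta function as a correction to the Bethe approximation. They justified it as the temperature tends to infinity, and left its justification on large sparse graphs open. We use a ratio of two zeta functions, which is exact on disjoint cycles. The idea of controlling a random determinant through its Taylor coefficients is taken from [7, 10].

On the spectral side, Han, Lee and Yang [11] construct LSS tests for dense block models and prove a central limit theorem on the scale $p^{-1/2}$ in a sparse range. Moitra and Wein [17] give evidence that LSSs are optimal among efficient tests in the spiked Wigner model. Zhu and Zhu [25] found transitions at the scales $np=n^{1/j}$ in the fluctuations of traces of powers of the uncentered adjacency matrix. Random corrections indexed by forests also occur at the spectral edge of sparse matrices [15]. To bound the power of every LSS, we need the fluctuations that remain after arbitrary cancellation among traces.

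### 1.3 Organization

Section 2 fixes notation. Section 3 presents the determinant test, and Section 4 the results on linear spectral statistics. Section 5 explains the ideas behind the proofs, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Definitions and notation

Throughout, $1/n\le p\le1-1/n$, and $p$ may depend on $n$. Let $W$ be the symmetric matrix with zero diagonal and entries
$$W_{ij}=\frac{A_{ij}-p}{\sqrt{np(1-p)}}.$$
Under $\mathbb P_0$ these have mean $0$ and variance $1/n$. They satisfy $|W_{ij}|\le1$ and
$$W_{ij}^2=aW_{ij}+\frac1n,\qquad a=\frac{1-2p}{\sqrt{np(1-p)}}\in[-1,1].\tag{2.1}$$
Let $\widehat W$ be the same matrix with $p$ replaced by the observed edge density $\hat p$.

We identify a subgraph $G$ of the complete graph $K_n$ with its edge set. We write $v(G)$, $e(G)$, $c(G)$ and $\operatorname{aut}(G)$ for its numbers of vertices, edges, components and automorphisms. For an array $x=(x_e)$ indexed by the edges of $K_n$, put $x^G=\prod_{e\in G}x_e$ and $x^{2G}=(x^G)^2$. The array with entries $x_e^2$ is $x^{\circ2}$.

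Averaging over the labels gives $L_n(t)=Z(tW)$, where
$$Z(x)=2^{-n}\sum_{s}\prod_{i<j}(1+s_is_jx_{ij})=\sum_{G:\ \text{all degrees even}}x^G.\tag{2.2}$$
With $\xi$ standard normal and $|t|<1$, the usual second moment computation gives
$$\mathrm E_0L_n(t)^2\le \mathrm E\exp\Big(\frac{t^2}{2n}\big(\textstyle\sum_i s_i\big)^2\Big)=\mathrm E\cosh^n(t\xi/\sqrt n)\le(1-t^2)^{-1/2}.\tag{2.3}$$

The weighted Bethe Hessian $\mathcal H(x)$ is the $n\times n$ matrix with entries
$$\mathcal H(x)_{ii}=1+\sum_{j\ne i}\frac{x_{ij}^2}{1-x_{ij}^2},\qquad \mathcal H(x)_{ij}=-\frac{x_{ij}}{1-x_{ij}^2}\quad(i\neq j).$$
We set
$$D(x)=\det\mathcal H(x)\prod_{i<j}(1-x_{ij}^2).\tag{2.4}$$
By Lemma A.1 below, $D$ is a polynomial.

For a fixed graph $H$ without isolated vertices, its signed count is
$$N_H=\sum_{\phi}\prod_{\{i,j\}\in H}W_{\phi(i)\phi(j)},$$
where $\phi$ runs over injections of the vertices of $H$ into $\{1,\dots,n\}$. For the cycle of length $k$ this is the signed cycle of [4, 5], denoted $C_{n,k}$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants $C$ may change from line to line, and never depend on $n$ or $p$.

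## 3 Determinants and likelihood ratio tests

### 3.1 Approximation of the likelihood ratio

Our statistic is
$$\Lambda_n(t)=\frac12\log\frac{D(t^2W^{\circ2})}{D(tW)}.\tag{3.1}$$
Let $\widehat\Lambda_n(t)$ be its version with $\widehat W$ in place of $W$. Either statistic is set to $0$ when it is undefined. It can be computed with $O(n^3)$ arithmetic operations by Gaussian elimination. With fast matrix multiplication [9], $O(n^{\omega+\epsilon})$ operations suffice for any $\epsilon>0$, where $\omega<2.38$ is the matrix multiplication exponent.

**Theorem 3.1.** *Fix $\tau\in(0,1)$.*

*(i) There is $C=C(\tau)$ such that, for all $n\ge2$ and all $p\in[1/n,1-1/n]$,*
$$\mathrm E_0\min\{1,\Delta_n^2\}\le\frac Cn,\qquad\text{where }\ \Delta_n=\sup_{|t|\le\tau}|\log L_n(t)-\Lambda_n(t)|.$$

*(ii) Along any sequence $p=p_n$ in this range,*
$$\sup_{|t|\le\tau}|\log L_n(t)-\widehat\Lambda_n(t)|=O_P(n^{-1/2}).$$
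*This holds under $\mathbb P_0$ and under $\mathbb P_{t'}$ for every fixed $|t'|<1$.*

### 3.2 Optimal power

**Theorem 3.2.** *Fix $\tau\in(0,1)$ and let $0<|t|\le\tau$.*

*(i) Let $\varphi$ be any test that rejects when $\Lambda_n(t)$ is above a given threshold and accepts when it is below. Every test $\psi$ with $\mathrm E_0\psi\le\mathrm E_0\varphi$ satisfies*
$$\mathrm E_t\psi\le\mathrm E_t\varphi+Cn^{-1/2}.$$
*The constant $C$ depends only on $\tau$.*

*(ii) If $np(1-p)\to\infty$, the test that rejects when*
$$\widehat\Lambda_n(t)>z_\alpha\sigma(t)-\sigma(t)^2/2$$
*has asymptotic level $\alpha$ and attains the optimal asymptotic power (1.2).*

Part (ii) answers the question in [5]. The statistic has no truncation parameter, and its centering does not need to be simulated.

**Remark 3.1.** If $t$ is unknown, choose a probability measure $\pi$ on $[-\tau,\tau]$ and reject for large values of $\int e^{\Lambda_n(t)}\pi(\mathrm dt)$. The proof of part (i) shows that this test maximizes the $\pi$-average power up to $Cn^{-1/2}$.

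## 4 The power of linear spectral statistics

In this section $p\le1/2$ and $np\to\infty$, so that $a\ge0$ and $a\to0$. The case $p>1/2$ follows by complementing the graph.

### 4.1 Signed cycles and signed trees

The statistics of [5] use the Chebyshev polynomials $P_k$, defined by $P_k(u+u^{-1})=u^k+u^{-k}$. A deformation of these polynomials, given explicitly in (B.11), separates the scales of the fluctuations.

**Theorem 4.1.** *There are monic polynomials $Q_k$ of degree $k$, whose coefficients are polynomials in $a$ and which equal $P_k$ at $a=0$, with the following property. For every fixed $k\ge3$, under $\mathbb P_0$,*
$$\operatorname{Tr}Q_k(W)-\mathrm E_0\operatorname{Tr}Q_k(W)=
\begin{cases}C_{n,k}+o_P(1),&k\text{ odd},\\[4pt]
C_{n,k}+a^j\displaystyle\sum_{T}b_{j,T}(a)N_T+o_P(1),&k=2j.\end{cases}\tag{4.1}$$
*The sum is over unlabeled trees with $1\le e(T)\le j$. The $b_{j,T}$ are polynomials, defined for all $j\ge1$. When $e(T)=j$, the polynomial $b_{j,T}$ is a positive constant, equal to $1$ for $j=1$ and to $2$ for $j=2$.*

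Each $N_T$ has order $\sqrt n$, so the tree term in (4.1) has variance of order $na^{2j}$.

### 4.2 The exact power

Fix $\alpha\in(0,1)$ and $0<|t|<1$. Consider all tests that reject when
$$\operatorname{Tr}f(W_*)+b\sum_{i<j}A_{ij}>c,\qquad W_*\in\{W,\widehat W\},\tag{4.2}$$
where $f$ is a real polynomial of degree at most $K$. The choice of $f$, $b$ and $c$ may depend arbitrarily on $n$, $p$ and $t$. Let $\mathrm{Pow}_{n,K}$ be the supremum of the power over those tests whose size is at most $\alpha$.

Let $U_T\sim N(0,\operatorname{aut}(T))$ be independent, and set
$$Y_j=\sum_Tb_{j,T}(0)U_T,\qquad v_j=\operatorname{Var}(Y_j\mid Y_1,\dots,Y_{j-1}).\tag{4.3}$$
Trees with $j$ edges occur in $Y_j$ and in no earlier $Y_i$. Hence the $v_j$ are positive absolute constants, and $v_2=8$.

**Theorem 4.2.** *Suppose that $\rho_j=\lim na^{2j}\in[0,\infty]$ exists for every $j\ge2$. For every fixed $K\ge3$,*
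$$\mathrm{Pow}_{n,K}\to\Phi(-z_\alpha+\sigma_K),\qquad
\sigma_K^2=\sum_{\substack{3\le k\le K\\ k\text{ odd}}}\frac{t^{2k}}{2k}+\sum_{2\le j\le K/2}\frac{t^{4j}}{4j+v_j\rho_j}.$$
*If $K=K_n\to\infty$ sufficiently slowly, the limit is $\Phi(-z_\alpha+\sigma_\infty)$.*

The limits $\rho_j$ always exist along a subsequence. Since $na^{2j}\sim n/(np)^j$ when $p\to0$, we obtain the following values.

| Average degree | $\sigma_\infty^2$ |
|---|---|
| $np\gg n^{1/2}$ | $\sigma(t)^2$ |
| $np^2\to d\in(0,\infty)$ | $\sigma(t)^2-t^8/(8+8d)$ |
| $n^{1/(j+1)}\ll np\ll n^{1/j}$, $j\ge2$ | $\sigma(t)^2-\sum_{i=2}^jt^{4i}/(4i)$ |
| $np=n^{o(1)}$ | $\sum_{k\ge3\text{ odd}}t^{2k}/(2k)$ |

Thus these tests attain (1.2) exactly when $np^2\to\infty$. In the last three rows, the determinant test is strictly more powerful than all of them.

**Remark 4.1.** Theorem 4.2 contradicts [5, Theorem 3.5(i)] when $n^{-2/3}\ll p\le Cn^{-1/2}$. The discrepancy can be checked by hand. Let $T$ be the path with two edges. Listing the closed walks of length four and using (2.1) gives the exact identity
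$$\operatorname{Tr}W^4=C_{n,4}+2a^2N_T+(\text{an affine function of the number of edges}).$$
The three terms are uncorrelated, and the middle one has variance asymptotic to $8/(np^2)$ when $p\to0$. It comes from walks that traverse each edge of a tree twice. The proof of [5, Theorem 3.3] treats the contribution of these walks, after subtracting a multiple of $\operatorname{Tr}W^2$, as having vanishing variance whenever $np\to\infty$. That step requires $np^2\to\infty$.

## 5 Outline of proofs

### 5.1 Outline of proof for Theorem 3.1

If $x$ is supported on vertex-disjoint cycles $\gamma$, then
$$Z(x)=\prod_\gamma(1+x^\gamma),\qquad D(x)=\prod_\gamma(1-x^\gamma)^2.$$
Hence $Z(x)^2D(x)=D(x^{\circ2})$, and (3.1) is exact. In general, the monomials that violate this identity are supported on graphs with more edges than vertices. Counting these graphs shows that the terms of degree at most $\varepsilon n$ have total $L^2$ norm $O(n^{-1/2})$.

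For the terms of higher degree we use Cauchy's estimate. This needs only a bound $e^{\eta n}$, with $\eta$ small, on a slightly larger complex disc. We derive such a bound from walks of bounded length. No control of the spectral radius or the maximum degree is needed, which is why one proof covers all densities.

### 5.2 Outline of proof for Theorems 4.1 and 4.2

By (2.1), a centered trace is a combination of signed cycles and signed trees, up to a negligible term. We compute the generating functions of the coefficients on a Poisson Galton–Watson tree. After a change of variable from the spectral parameter to a new variable $u$, each tree generating function is a power series in $au^2$ whose coefficients are polynomials in $a$. This gives the factor $a^j$ in (4.1).

Each even degree introduces new trees, so their noise cannot be cancelled by traces of lower degree. Theorem 4.2 then reduces to a finite dimensional Gaussian testing problem.

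## 6 Conclusion

Below the Kesten–Stigum threshold, two Bethe Hessian determinants reproduce the likelihood ratio of the symmetric two block model to order $n^{-1/2}$ at every density. Polynomial LSSs of the centered adjacency matrix match its power only above average degree $\sqrt n$. Our results do not cover $|t|\to1$ or models with more blocks. Theorem 4.2 makes no claim about polynomials of rapidly growing degree or about nonlinear functions of the spectrum.

# Appendix

## A Preliminary combinatorics results

### A.1 A subgraph expansion of the determinant

Expansions of the following kind are familiar from loop series; see [23]. We include a proof.

**Lemma A.1.** *We have*
$$D(x)=\sum_{\Gamma,S}(-2)^{c(\Gamma)}(-1)^{e(S)}\,x^\Gamma x^{2S}\prod_{i\notin\Gamma}(1-\deg_Si).\tag{A.1}$$
*Here $\Gamma$ is a union of vertex-disjoint cycles, $S$ is a set of edges disjoint from $\Gamma$, and either may be empty. The product is over the nodes not covered by $\Gamma$.*

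*Proof.* In the Leibniz expansion of $\det\mathcal H$, let $\Gamma$ be the graph formed by the permutation cycles of length at least three. Signs and orientations give the factor
$$(-2)^{c(\Gamma)}\prod_{e\in\Gamma}\frac{x_e}{1-x_e^2}.$$
The remaining nodes are fixed or transposed.

Introduce commuting variables $\eta_i$ with $\eta_i^2=0$, and set $\eta_i=0$ on the nodes of $\Gamma$. The sum over fixed points and transpositions is the coefficient of $\prod_{i\notin\Gamma}\eta_i$ in
$$\prod_i(1+\mathcal H_{ii}\eta_i)\prod_{i<j}(1-\mathcal H_{ij}^2\eta_i\eta_j).$$
With $h_{ij}=x_{ij}^2/(1-x_{ij}^2)$, we have $1+\mathcal H_{ii}\eta_i=(1+\eta_i)\prod_{j\ne i}(1+h_{ij}\eta_i)$. Also
$$(1-x_{ij}^2)(1+h_{ij}\eta_i)(1+h_{ij}\eta_j)(1-\mathcal H_{ij}^2\eta_i\eta_j)=1-x_{ij}^2(1-\eta_i)(1-\eta_j).$$
For edges of $\Gamma$, this factor cancels the denominator above. Expand the product over the other edges, and let $S$ record where the second term is chosen. The coefficient of $\eta_i$ in $(1+\eta_i)(1-\eta_i)^r$ is $1-r$, which gives (A.1). ∎

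### A.2 Cores and their enumeration

A *core* is a subgraph of $K_n$, possibly empty, with no vertex of degree one. It is *branched* if some vertex has degree at least three. Otherwise it is a union of vertex-disjoint cycles.

The edges of a core split into *threads*. A thread is either a cycle component, or a path whose interior vertices have degree two and whose ends, possibly equal, have degree at least three. Let $b(G)$ be the number of threads.

**Lemma A.2.** *For $M\ge1$ and $\theta\in(0,1)$, there are $\varepsilon,C>0$ such that*
$$\sum_{G\text{ core},\ e(G)\le2\varepsilon n}M^{b(G)}(\theta/n)^{e(G)}\le C.$$
*The same sum restricted to branched cores is at most $C/n$.*

*Proof.* There are at most $n^r/(2r)$ cycles of length $r$. So the cycle components contribute a factor at most $\exp(M\sum_r\theta^r/(2r))$. It remains to bound by $C/n$ the sum over nonempty cores without cycle components.

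Suppose such a core has $h$ vertices of degree at least three, and let $s=e(G)-v(G)$. It has $h+s$ threads. Since $2(h+s)\ge3h$, we have $1\le h\le2s$. Given the $h$ vertices, the total weight of all choices for one thread is at most
$$\sum_{l\ge1}h^2n^{l-1}M(\theta/n)^l\le M'h^2/n,\qquad M'=M/(1-\theta).$$
The threads are distinct and unordered. Using $m!\ge(m/3)^m$, the contribution of a given pair $(h,s)$ is at most
$$\frac{n^h}{h!}\,\frac{(M'h^2/n)^{h+s}}{(h+s)!}\le(9M')^{h+s}(h/n)^s\le(C_1s/n)^s,\qquad C_1=2(9M')^3.$$
Take $\varepsilon=1/(4C_1)$, so that $C_1s/n\le1/2$. The total is at most $\sum_{s\ge1}2s(C_1s/n)2^{1-s}\le C/n$. ∎

### A.3 Moment bounds

Let $0<\tau\le1$. A random array $x$ is *$\tau$-admissible* if its entries are i.i.d. complex variables taking at most two values, with
$$|x_e|\le\tau,\qquad|\mathrm Ex_e|\le\tau/n,\qquad\mathrm E|x_e|^2\le\tau^2/n.$$
Such an array satisfies
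$$|\mathrm E\,x_e^j\bar x_e^{\,k}|\le\tau^{j+k}/n\qquad(j+k\ge1),\tag{A.2}$$
and $x^{\circ2}$ is $\tau^2$-admissible. Under $\mathbb P_0$, the array $\tau W$ is $\tau$-admissible.

Now let $\tau<1$ and $\theta=\tau^{1/3}$. Consider a power series $F(x)=\sum_mf_mx^m$, one for each $n$, and write $F_k$ for its homogeneous part of degree $k$. Call $F$ *tame* if every monomial is supported on a core and there is $M\ge1$, independent of $n$, such that
$$\sum_{\operatorname{supp}m\subseteq G}|f_m|\theta^{|m|}\le M^{b(G)}\quad\text{for every core }G.\tag{A.3}$$
A product of tame series is tame. Call $F$ *neutral* if it is identically $1$ whenever $x$ is supported on a union of vertex-disjoint cycles.

**Lemma A.3.** *Let $F$ be tame and let $x$ be $\tau$-admissible. There are $\varepsilon,C>0$, depending only on $M$ and $\tau$, such that*
$$\mathrm E|F_k(x)|^2\le C\theta^{2k}\qquad(1\le k\le\varepsilon n).$$
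*If $F$ is also neutral, the bound improves to $C\theta^{2k}/n$.*

*Proof.* Take two monomials $m,m'$ of degree $k$, and let $G$ be the union of their supports. It is a core with $e(G)\le2k$. By (A.2),
$$|\mathrm E\,x^m\bar x^{m'}|\le\theta^{6k}n^{-e(G)}\le\theta^{2k}\,\theta^{|m|+|m'|}\,(\theta/n)^{e(G)}.$$
By (A.3), it follows that
$$\mathrm E|F_k(x)|^2\le\theta^{2k}\sum_{G\text{ core},\ e(G)\le2k}M^{2b(G)}(\theta/n)^{e(G)}.$$
If $F$ is neutral, every nonconstant monomial has branched support, so only branched $G$ occur. Apply Lemma A.2. ∎

We use this lemma for $Z$, $D$ and the auxiliary series
$$V(x)=\sum_\Gamma\prod_{\gamma\subseteq\Gamma}\big((1-x^{2\gamma})^{-2}-1\big).$$
Here $\Gamma$ runs over unions of vertex-disjoint cycles, and $\gamma$ over the cycles of $\Gamma$. Any core contained in a core $G$ is a union of threads of $G$. Hence $Z$ is tame with $M=2$, and $V$ is tame with $M=2(1-\theta^2)^{-2}$.

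In a nonzero term of (A.1), the graph $\Gamma\cup S$ is a core. If it is contained in $G$, each thread of $G$ lies in $\Gamma$, lies in $S$, or is disjoint from both. Moreover $c(\Gamma)\le b(G)$. The product over nodes has modulus at most $\prod_{i:\deg_Gi\ge3}2^{\deg_Gi}\le4^{b(G)}$. So $D(x)$ and $D(x^{\circ2})$ are tame with $M=24$.

On vertex-disjoint cycles, $Z$, $D$ and $V$ are the products of the factors $1+x^\gamma$, $(1-x^\gamma)^2$ and $(1-x^{2\gamma})^{-2}$, respectively. Therefore
$$F^{(1)}(x)=Z(x)^2D(x)V(x)\qquad\text{and}\qquad F^{(2)}(x)=D(x^{\circ2})V(x)\tag{A.4}$$
are tame and neutral.

**Lemma A.4.** *Let $x$ be $\tau$-admissible with $\tau\le1$. Fix a connected graph $H$ and nonnegative integers $j_e,k_e$ with $j_e+k_e\ge1$ for $e\in H$. Put*
$$S=\sum_{\phi\text{ injective}}\prod_{e\in H}x_{\phi(e)}^{j_e}\bar x_{\phi(e)}^{\,k_e}.$$
*Then $|\mathrm ES|\le\tau^{\sum(j_e+k_e)}n^{v(H)-e(H)}$ and $\operatorname{Var}S\le C_Hn$.*

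*Proof.* The first bound follows from (A.2). Two summands are independent unless they share an edge. If they share one, their union $G$ is connected, and their covariance has modulus at most $2n^{-e(G)}$. Each of the finitely many overlap patterns occurs at most $n^{v(G)}\le n^{e(G)+1}$ times. ∎

### A.4 Limits of signed counts

By orthogonality, $\mathrm E_0N_H^2\le\operatorname{aut}(H)\,n^{v(H)-e(H)}$. We use the following special case of a theorem of Janson.

**Proposition A.5** ([16, Theorem 6.43]). *Suppose $p\le1/2$ and $np\to\infty$. Under $\mathbb P_0$, for graphs $H$ whose components are trees or cycles, the variables $n^{(e(H)-v(H))/2}N_H$ converge jointly in distribution to limits $U_H$. For nonisomorphic connected graphs, the limits are independent and $U_H\sim N(0,\operatorname{aut}(H))$. In general, $U_H$ is the Wick product of the limits for the components of $H$.*

The cited statement assumes that $p$ converges, which can be arranged along subsequences.

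Write $U_k\sim N(0,2k)$ for the limit of $C_{n,k}$. For $|t|<1$, jointly with the above,
$$\log L_n(t)\ \xrightarrow{d}\ \sum_{k\ge3}\frac{t^kU_k}{2k}-\frac{\sigma(t)^2}2.\tag{A.5}$$
This is the limit found in [4]. To see the joint convergence, write (2.2) as $\sum_Ht^{e(H)}N_H/\operatorname{aut}(H)$, summed over unlabeled graphs with even degrees. Fix $t'\in(|t|,1)$. By orthogonality and (2.3) at $t'$, the terms with more than $K$ edges have total $L^2$ norm at most $C(|t|/t')^K$. Each branched $H$ contributes $O_P(n^{-1/2})$. The remaining terms converge to those of the Wick exponential of $\sum_kt^kU_k/(2k)$, which gives (A.5).

## B Proofs of main results

### B.1 A bound on a complex disc

**Proposition B.1.** *Let $R\ge1$, $R\tau<1$ and $\eta>0$. There is $C=C(\tau,R,\eta)$ such that every $\tau$-admissible array satisfies*
$$\mathbb P\Big(\max_{|u|\le R}|D(ux)|>e^{\eta n}\Big)\le\frac Cn.$$

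*Proof.* We may assume that $n$ is large. An integer $\ell\ge8$, depending only on $\tau,R,\eta$, is chosen in Step 4.

**Step 1: linearization.** Let $\xi_0,\xi_1$ be the values of $x_e$, taken equal if there is only one. Put $q(u)=(1-u^2\xi_0^2)(1-u^2\xi_1^2)$. Then
$$q(u)\mathcal H(ux)=I-\sum_{j=1}^4u^jM_j.$$
The matrices $M_1,M_3$ have zero diagonal and entries bounded in modulus by $|x_{ik}|$. The matrices $M_2,M_4$ are diagonal, with entries bounded in modulus by $2+\sum_k|x_{ik}|^2$. Hence
$$\|M_j\|_F^2\le S_0:=\sum_i\Big(2+\sum_k|x_{ik}|^2\Big)^2.$$
Let $\lambda_1,\dots,\lambda_{4n}$ be the eigenvalues of the companion matrix
$$\mathcal C=\begin{pmatrix}M_1&M_2&M_3&M_4\\I&0&0&0\\0&I&0&0\\0&0&I&0\end{pmatrix}.$$
Since $\det(I-u\mathcal C)=\det(q(u)\mathcal H(ux))$, we have
$$D(ux)=q(u)^{-n}\prod_e(1-u^2x_e^2)\prod_i(1-u\lambda_i).\tag{B.1}$$

**Step 2: non-backtracking walks.** Let the $(i,l)$ entry of $B_k$ be the total $x$-weight of the non-backtracking walks of length $k$ from $i$ to $l$. We use the standard identity of formal series
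$$\mathcal H(ux)^{-1}=\sum_{k\ge0}u^kB_k.$$
To verify it, fix $l$. Let $f_i$ be the generating function of these walks from $i$, and $f_{ij}$ that of the walks whose first step goes to $j$. Then
$$f_i=\mathbf 1_{i=l}+\sum_jf_{ij},\qquad f_{ij}=ux_{ij}(f_j-f_{ji}).$$
Solving for $f_{ij}$ gives $f_{ij}=(ux_{ij}f_j-u^2x_{ij}^2f_i)/(1-u^2x_{ij}^2)$. Substituting yields $(\mathcal H(ux)f)_i=\mathbf 1_{i=l}$.

The quantity $\|B_k\|_F^2$ is a sum over pairs of non-backtracking walks with common endpoints. Their union is connected, and it is a tree only if both walks are the same self-avoiding path. Lemma A.4 therefore gives mean at most $\tau^{2k}n+C_k$ and variance at most $C_kn$. The same lemma gives $\mathrm ES_0\le10n$ and $\operatorname{Var}S_0\le Cn$. So with probability at least $1-C_\ell/n$,
$$S_0\le11n,\qquad\|B_k\|_F^2\le2\tau^{2k}n\quad(0\le k<\ell).\tag{B.2}$$
We work on this event. The constants $C_0$ below depend only on $\tau$ and $R$.

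**Step 3: the eigenvalues.** Write $(q(u)\mathcal H(ux))^{-1}=\sum_ku^kG_k$. The coefficient of $u^i$ in $1/q(u)$ has modulus at most $(i+1)\tau^i$. Hence
$$\|G_k\|_F\le(k+1)^2\tau^k\sqrt{2n}\qquad(k<\ell).$$
The matrix $\mathcal C^\ell$ maps $(y_0,\dots,y_{-3})$ to $(y_\ell,\dots,y_{\ell-3})$, where $y_k=\sum_jM_jy_{k-j}$ for $k\ge1$. Taking generating functions gives
$$y_k=\sum_{1\le i\le j\le4}G_{k-i}M_jy_{i-j}\qquad(k\ge4).$$
Each block of $\mathcal C^\ell$ is thus a sum of at most four products $G_kM_j$ with $\ell-7\le k<\ell$. By Weyl's inequality and $\|G_kM_j\|_*\le\|G_k\|_F\|M_j\|_F$,
$$\sum_i|\lambda_i|^\ell\le\|\mathcal C^\ell\|_*\le C_0\ell^2\tau^\ell n.\tag{B.3}$$

**Step 4: conclusion.** Every complex $z$ satisfies
$$\log|1-z|+\operatorname{Re}\sum_{k=1}^{\ell-1}z^k/k\le3\ell|z|^\ell.$$
For $|z|\le1-1/\ell$, this follows by summing the tail of the logarithmic series. For larger $|z|$, use $\log|1-z|\le|z|$ together with $|z|^k\le3|z|^\ell$ for $1\le k<\ell$.

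Apply this inequality to each $u\lambda_i$ in (B.1). For the other factors, note that when $|\xi|\le\tau$ and $|u|\le R$, the terms of degree at least $\ell$ in $\log(1-u^2\xi^2)$ have total modulus at most $C_0|\xi|^2(R\tau)^\ell$. Let $d_k$ be the coefficient of $u^k$ in $\log D(ux)$. By (B.2) and (B.3),
$$\max_{|u|\le R}\log|D(ux)|\le\sum_{k=1}^{\ell-1}R^k|d_k|+C_0\ell^3(R\tau)^\ell n.$$
Choose $\ell$ so that the last term is at most $\eta n/2$.

Each $d_k$ is a fixed linear combination of the degree $k$ parts of the tame series $D,D^2,\dots,D^k$. By Lemma A.3 it has bounded second moment. So the first term exceeds $\eta n/2$ with probability $O(n^{-2})$. ∎

### B.2 Proof of Theorem 3.1

**Part (i).** Put $x=\tau W$, $\theta=\tau^{1/3}$ and $R=1/\theta$, so that $R\tau=\theta^2<1$.

By orthogonality and (2.3) at $t=\theta$, we have $\mathrm E_0Z_k(x)^2\le C\theta^{4k}$. The series $V$ has nonnegative coefficients, and disjoint cycles involve independent entries. These facts give
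$$\begin{aligned}
\mathrm E_0\max_{|u|\le R}|Z(ux)|&\le C\sum_k\theta^k\le C,\\
\mathrm E_0\max_{|u|\le R}|V(ux)|&\le\mathrm E_0V(R|x|)\le\exp\Big(C\sum_{r\ge3}\frac{\theta^{4r}}{2r}\Big)\le C.
\end{aligned}\tag{B.4}$$

Take $\varepsilon$ from Lemma A.3 for the two series in (A.4), and set $\eta=\varepsilon\log(1/\theta)/8$. Let $\Omega$ be the event that $Z(ux)$, $V(ux)$, $D(ux)$ and $D(u^2x^{\circ2})$ all have modulus at most $e^{\eta n}$ on $|u|\le R$. Then $\mathbb P_0(\Omega^c)\le C/n$. This follows from (B.4) and from Proposition B.1, applied to $(x,\tau,R)$ and to $(x^{\circ2},\tau^2,R^2)$.

The functions $u\mapsto F^{(i)}(ux)$ are analytic on a neighborhood of this disc. On $\Omega$, Cauchy's estimate gives
$$\sum_{k>\varepsilon n}|F_k^{(i)}(x)|\le\frac{e^{4\eta n}\theta^{\varepsilon n}}{1-\theta}\le\frac Cn.\tag{B.5}$$
Set
$$\mathcal E=\sum_{i=1}^2\sup_{|t|\le\tau}|F^{(i)}(tW)-1|\le\sum_{i=1}^2\sum_{k\ge1}|F_k^{(i)}(x)|.$$
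Lemma A.3, Minkowski's inequality and (B.5) yield $\mathrm E_0[\mathcal E^2\mathbf 1_\Omega]\le C/n$.

Both $Z(tW)$ and $V(tW)$ are positive. If $\mathcal E\le1/2$, both determinants in (3.1) are therefore positive, and
$$|\log L_n(t)-\Lambda_n(t)|=\frac12\Big|\log\frac{F^{(1)}(tW)}{F^{(2)}(tW)}\Big|\le\mathcal E\qquad(|t|\le\tau).$$
Thus $\min\{1,\Delta_n^2\}\le4\mathcal E^2\mathbf 1_\Omega+\mathbf 1_{\Omega^c}$, which proves (i).

**Part (ii).** Let $\delta$ be the average of the off-diagonal entries of $W$. Under $\mathbb P_0$ we have $\delta=O_P(n^{-3/2})$. With probability tending to one, $0<\hat p<1$, and then
$$\widehat W_{ij}=\kappa(W_{ij}-\delta)\quad(i\ne j),\qquad\kappa=(1+an\delta-n\delta^2)^{-1/2}.\tag{B.6}$$
For $\zeta\in\mathbb C^2$, define the array $x(\zeta)$ by $x(\zeta)_e=\zeta_1W_e+\zeta_2/n$. Then $t\widehat W=x(\zeta)$ at a point $\zeta=(t,0)+O_P(n^{-1/2})$, uniformly in $|t|\le\tau$. We show that the determinants are Lipschitz in $\zeta$, with a tight constant.

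Choose $r>0$ with $\tau'=\tau+4r<1$. We claim that every $\tau'$-admissible array $x$ satisfies
$$\mathrm E\log^+|D(x)|\le C.\tag{B.7}$$
Indeed, Lemma A.3, Proposition B.1 and Cauchy's estimate give an event $\Omega'$ with $\mathbb P(\Omega'^c)\le C/n$ and $\mathrm E[|D(x)|\mathbf 1_{\Omega'}]\le C$. With $S=\sum_e|x_e|^2$, we always have
$$\log^+|D(x)|\le S+\|\mathcal H(x)-I\|_*\le C(S+\sqrt{nS})\le C(n+S).$$
Since $\mathrm ES\le n$ and $\operatorname{Var}S\le n$, the Cauchy–Schwarz inequality gives $\mathrm E[(n+S)\mathbf 1_{\Omega'^c}]\le C$. This proves (B.7).

On the polydisc $|\zeta_1|\le\tau+2r$, $|\zeta_2|\le2r$, both $x(\zeta)$ and $x(\zeta)^{\circ2}$ are $\tau'$-admissible. The function $\log^+|D(x(\zeta))|$ is plurisubharmonic. So its supremum over $|\zeta_1|\le\tau+r$, $|\zeta_2|\le r$ is at most a constant times its integral over the larger polydisc. By (B.7), that integral is $O_P(1)$. Cauchy's estimate then makes the gradient of $D(x(\zeta))$ uniformly $O_P(1)$ on $|\zeta_1|\le\tau+r/2$, $|\zeta_2|\le r/2$. The same holds for $D(x(\zeta)^{\circ2})$.

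Replacing $W$ by $\widehat W$ therefore changes each determinant in (3.1) by $O_P(n^{-1/2})$, uniformly in $t$. When $\mathcal E\le1/2$, the reciprocals of the two determinants are at most $2Z(tW)^2V(tW)$ and $2V(tW)$. These are uniformly $O_P(1)$ by (B.4). Hence
$$\sup_{|t|\le\tau}|\widehat\Lambda_n(t)-\Lambda_n(t)|=O_P(n^{-1/2})$$
under $\mathbb P_0$. Finally, (2.3) gives $\mathbb P_{t'}(E)\le C\,\mathbb P_0(E)^{1/2}$ for every event $E$, which transfers the result to $\mathbb P_{t'}$. ∎

### B.3 Proof of Theorem 3.2

**Part (i).** Write $L=L_n(t)$ and $\widetilde L=e^{\Lambda_n(t)}$. For Remark 3.1, use their $\pi$-averages instead. In both cases $|\log L-\log\widetilde L|\le\Delta_n$ and $\mathrm E_0L^2\le C$. With $E=\{\Delta_n\le1\}$, Theorem 3.1 gives
$$\mathbb P_0(E^c)\le C/n,\qquad\mathrm E_0[|L-\widetilde L|\mathbf 1_E]\le2\,\mathrm E_0[L\min\{1,\Delta_n\}]\le Cn^{-1/2}.$$

Let $c\ge0$ be the threshold for $\widetilde L$. Then $(\psi-\varphi)(\widetilde L-c)\le0$ pointwise. If $c\le\sqrt n$,
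$$\begin{aligned}
\mathrm E_0[(\psi-\varphi)L]&\le\mathrm E_0[(\psi-\varphi)(L-c)]\\
&\le\mathrm E_0[|L-\widetilde L|\mathbf 1_E]+\mathrm E_0[(L+c)\mathbf 1_{E^c}]\le Cn^{-1/2}.
\end{aligned}$$
If $c>\sqrt n$, then
$$\mathrm E_0\psi\le\mathrm E_0\varphi\le\mathbb P_0(E^c)+\mathbb P_0(L\ge\sqrt n/3)\le C/n,$$
and $\mathrm E_0[\psi L]\le Cn^{-1/2}$ by the Cauchy–Schwarz inequality.

**Part (ii).** Complementing the graph changes the signs of $t$, $W$ and $\widehat W$, so we may assume $p\le1/2$. By (A.5) and Le Cam's third lemma, $\log L_n(t)$ converges to $N(-\sigma(t)^2/2,\sigma(t)^2)$ under $\mathbb P_0$ and to $N(\sigma(t)^2/2,\sigma(t)^2)$ under $\mathbb P_t$. By Theorem 3.1(ii), $\widehat\Lambda_n(t)$ has the same limits. ∎

### B.4 Proof of Theorem 4.1

**Step 1: only trees and cycles contribute.** As in [3, 5], group the closed walks in $\operatorname{Tr}W^k$ into patterns, that is, classes under relabeling of the nodes. A pattern has a connected graph $G$ and edge multiplicities $m_e$.

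By (2.1), $W_e^m=a_mW_e+a'_m/n$, where $a_1=1$, $a'_1=0$, and
$$a_m=a^{m-1}+O(1/n),\qquad a'_m=a^{m-2}+O(1/n)\qquad(m\ge2).$$
With $\chi=v-e$, the pattern contributes
$$\sum_{H\subseteq G}(1+O(1/n))\,n^{\chi(G)-\chi(H)}\prod_{e\in H}a_{m_e}\prod_{e\in G\setminus H}a'_{m_e}\;N_H,$$
where the factors $1+O(1/n)$ are deterministic. The empty graph gives the mean.

For nonempty $H$, the $L^2$ norm of the term is at most $C\prod_{e\in H}|a_{m_e}|$ times $n$ raised to the power
$$\chi(G)-\tfrac12\chi(H)=1-\operatorname{cyc}(G)+\tfrac12\operatorname{cyc}(H)-\tfrac12c(H).$$
Here $\operatorname{cyc}=e-v+c$ is the cycle rank, and $\operatorname{cyc}(H)\le\operatorname{cyc}(G)$. The exponent is negative except in the three cases below. Recall that a closed walk crosses each bridge an even number of times, and that $a_m\to0$ for $m\ge2$.

1. $G$ is a tree and $H$ is connected. The exponent is $1/2$.
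2. $G$ is a tree and $H$ has two components. The exponent is $0$ and every $m_e\ge2$, so the term is negligible.
3. $G$ is unicyclic, and $H$ is connected and contains the cycle. The exponent is $0$. The term is negligible unless $m_e=1$ on $H$, which forces $H$ to be the cycle.

For each surviving pair, $G$ consists of $H$ with pendant trees, and $\chi(G)=\chi(H)$. The $O(1/n)$ corrections contribute $O_P(n^{-1/2})$. Hence
$$\operatorname{Tr}W^k-\mathrm E_0\operatorname{Tr}W^k=\sum_H\vartheta_{k,H}(a)N_H+o_P(1),\tag{B.8}$$
where $H$ now runs over unlabeled trees and cycles. The polynomial $\vartheta_{k,H}(a)$ is the sum of $a^{k-e(H)-2(e(G)-e(H))}$ over the surviving pairs whose subgraph is isomorphic to $H$.

**Step 2: a generating function.** The identities we need are polynomial in $a$, so we may assume $a>0$. Attach to each vertex of $H$ an independent Galton–Watson tree with Poisson$(a^{-2})$ offspring. Call a closed walk on the resulting graph *proper* if it uses every edge of $H$, and uses each exactly once when $H$ is a cycle.

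By the formula for Poisson factorial moments, a surviving pair has on average $\operatorname{aut}(H)\,a^{-2(e(G)-e(H))}$ embeddings that map its subgraph onto $H$. Therefore
$$\vartheta_{k,H}(a)=\frac{a^{k-e(H)}}{\operatorname{aut}(H)}\,\mathrm E\,\#\{\text{proper closed walks of length }k\}.$$

We work with formal series in $1/z$. For one Galton–Watson tree, let
$$g=\sum_{k\ge0}a^kz^{-k-1}\,\#\{\text{closed walks of length }k\text{ from the root}\},\qquad\mu_r=\mathrm Eg^r.$$
The coefficients of $g$ have finite moments of all orders.

Among the proper walks of length $k$ with $l$ steps in $H$, a fraction $l/k$ begin with such a step, by rotation. A walk that begins in this way consists of a proper closed walk $w$ on $H$, with a closed walk in the attached tree inserted after each step. Writing $l(w)$ for the length of $w$ and $n_i(w)$ for the number of its steps ending at $i$, we obtain
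$$\Theta_H:=\sum_k\vartheta_{k,H}(a)\frac{z^{-k}}k=\frac1{\operatorname{aut}(H)}\sum_w\frac{a^{l(w)-e(H)}}{l(w)}\prod_i\mu_{n_i(w)}.\tag{B.9}$$

**Step 3: a change of variable.** Decomposing at the root gives the usual resolvent recursion (see [8])
$$g=\Big(z-a^2\sum_{i\le N}g_i\Big)^{-1}.$$
Here $N$ is Poisson$(a^{-2})$ and the $g_i$ are independent copies of $g$. Put
$$u=(z-\mu_1)^{-1},\qquad y=au^2,\qquad\Xi=a^2\sum_{i\le N}g_i-\mu_1.$$
Since $u=z^{-1}+O(z^{-3})$, series in $1/z$ can be rewritten as series in $u$. We have $g=u/(1-u\Xi)$, so
$$\mu_r=u^r\nu_r,\qquad\nu_r=\mathrm E(1-u\Xi)^{-r}.$$

The variable $u\Xi$ is centered compound Poisson. Its cumulant of order $s\ge2$ is $u^sa^{2s-2}\mu_s=a^{s-2}y^s\nu_s$. The moment–cumulant formula gives
$$\nu_r=1+\sum_{j\ge2}\binom{r+j-1}{j}y^j\sum_\Pi\prod_{B\in\Pi}a^{|B|-2}\nu_{|B|},\tag{B.10}$$
where $\Pi$ runs over the partitions of $\{1,\dots,j\}$ without singletons. These equations determine all coefficients recursively. They show that $\nu_r$ is a power series in $y$ with constant term $1$, and that its coefficients are polynomials in $a$.

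Define $Q_k$ by
$$\sum_{k\ge1}Q_k(\lambda)\frac{u^k}k=-\log(1-u\lambda+u^2\nu_1).\tag{B.11}$$
Then $Q_k$ is monic of degree $k$, and its coefficients are polynomials in $a$. At $a=0$, (B.11) is the generating function of the $P_k$.

Since $uz=1+u^2\nu_1$, the right side of (B.11) equals $\sum_i\lambda^iz^{-i}/i$ plus a series free of $\lambda$. The coefficients of $Q_k$ are bounded as $n\to\infty$. So by (B.8), the centered trace of $Q_k(W)$ is
$$\sum_H\big(k\,[u^k]\Theta_H\big)N_H+o_P(1),$$
where $[u^k]$ extracts the coefficient of $u^k$.

If $H$ is a cycle of length $r$, there are $2r$ walks $w$ in (B.9). Thus $\Theta_H=u^r\nu_1^r/r$, and $k[u^k]\Theta_H=\mathbf 1_{k=r}+O(a)$.

If $H=T$ is a tree, each $w$ has even length $2h(w)\ge2e(T)$, and
$$\Theta_T=\frac1{\operatorname{aut}(T)}\sum_w\frac{a^{h(w)-e(T)}y^{h(w)}}{2h(w)}\prod_i\nu_{n_i(w)}=:\sum_{j\ge e(T)}b_{j,T}(a)\frac{y^j}{2j}.$$
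The $b_{j,T}$ so defined are polynomials. Since $y^j=a^ju^{2j}$, this proves (4.1).

Finally, for $j=e(T)$, the coefficient $b_{j,T}$ is the number of closed walks that traverse each edge of $T$ exactly twice, divided by $\operatorname{aut}(T)$. This is positive. It equals $2/2$ for a single edge and $4/2$ for the path with two edges. ∎

### B.5 Proof of Theorem 4.2

**Step 1: a joint limit.** Let $N_1=\sum_{i\ne j}W_{ij}$, which is an affine function of the number of edges. Define $X_n=(X_{n,2},\dots,X_{n,K})$ as follows. Put $X_{n,2}=N_1/\sqrt n$. For $k\ge3$, let $X_{n,k}$ be the centered trace in (4.1), divided by $\sqrt n\,a^j$ in the case that $k=2j$ and $\rho_j=\infty$.

We have $\operatorname{Tr}W=0$ and $\operatorname{Tr}W^2=n-1+aN_1$. Hence the nontrivial rejection regions (4.2) with $W_*=W$ are exactly the events that $X_n$ lies in an open half-space.

By Theorem 4.1 and Proposition A.5, $X_n$ converges under $\mathbb P_0$, jointly with (A.5), to a centered Gaussian vector $X$. Its coordinates are $X_2=Y_1$, $X_k=U_k$ for odd $k$, and for $j\ge2$,
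$$X_{2j}=\begin{cases}U_{2j}+\sqrt{\rho_j}\,Y_j,&\rho_j<\infty,\\Y_j,&\rho_j=\infty.\end{cases}$$
The covariance matrix $\Sigma$ is nonsingular, because every $v_j>0$ and the $U_k$ are independent of each other and of the $Y_j$.

By Le Cam's third lemma, the limit under $\mathbb P_t$ is $N(m,\Sigma)$. The shift $m$ is obtained by adding $t^k$ to each $U_k$ and leaving the $Y_j$ unchanged.

**Step 2: the best half-space.** Convergence in distribution to a nonsingular Gaussian law is uniform over half-spaces. This follows by passing to subsequences along which the unit normal and the threshold converge. In the limiting problem, the Neyman–Pearson test is itself a half-space. Therefore
$$\sup_{W_*=W}\text{power}\ \longrightarrow\ \Phi\big(-z_\alpha+(m^\top\Sigma^{-1}m)^{1/2}\big).$$

Since $a\to0$, the condition $\rho_j>0$ forces $\rho_i=\infty$ for $2\le i<j$. So at most one index has $0<\rho_j<\infty$. If this index satisfies $2j\le K$, then $Y_1,\dots,Y_{j-1}$ are coordinates of $X$. Subtracting from $X_{2j}$ its regression on them leaves a variable with shift $t^{2j}$ and variance $4j+v_j\rho_j$.

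After this operation, the coordinates with nonzero shift are independent of each other and of the remaining ones. Adding their squared standardized shifts gives $m^\top\Sigma^{-1}m=\sigma_K^2$.

**Step 3: the matrix $\widehat W$.** By (B.6), $\widehat W=\kappa(W-\delta\mathbf 1\mathbf 1^\top+\delta I)$. Lemma A.4 with $\tau=1$ shows that, for fixed $j$, both $\mathbf 1^\top W^j\mathbf 1$ and $\operatorname{Tr}W^j$ have mean $O(n)$ and variance $O(n)$.

Expand $\operatorname{Tr}(W-\delta\mathbf 1\mathbf 1^\top+\delta I)^k$. A term with $r\ge1$ factors $\delta\mathbf 1\mathbf 1^\top$ factorizes into $r$ quadratic forms $\mathbf 1^\top W^j\mathbf 1$, and is $O_P((n|\delta|)^r)$. Every other term, except $\operatorname{Tr}W^k$, is $O_P(n|\delta|)$. Since $n\delta=O_P(n^{-1/2})$,
$$\operatorname{Tr}\widehat W^k=\kappa^k\operatorname{Tr}W^k+o_P(1).$$
As $a\to0$, we have $\kappa^k-1=-kan\delta/2+o_P(1/n)=o_P(n^{-1/2})$. It follows that
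$$\operatorname{Tr}\widehat W^k=\operatorname{Tr}W^k-\tfrac12kan\delta\,\mathrm E_0\operatorname{Tr}W^k+o_P(1).$$
The middle term is a deterministic multiple of $N_1$. So there are constants $c_{n,k}$ with
$$\operatorname{Tr}Q_k(\widehat W)-c_{n,k}N_1=\operatorname{Tr}Q_k(W)+o_P(1).$$

Use the left side in place of $\operatorname{Tr}Q_k(W)$ in the definition of $X_n$, with the same centering and scaling. The limits under both hypotheses are unchanged. Since $\operatorname{Tr}\widehat W=0$ and $\operatorname{Tr}\widehat W^2=n-1$, the tests (4.2) with $W_*=\widehat W$ are the half-space tests for this new vector, and Step 2 applies.

This proves the theorem for fixed $K$. For slowly growing $K_n$, it follows by a diagonal argument, because $\mathrm{Pow}_{n,K}$ is nondecreasing in $K$ and $\sigma_K\uparrow\sigma_\infty$. ∎
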